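# Coalescent-based species tree estimation on long branches: when discordance helps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Farris transform treats the distances from a reference taxon to the other taxa as a nuisance, and equalizes them. On a single tree these distances say nothing about the topology. We ask what they say under the multispecies coalescent, where they vary from gene to gene. We show that moments of order at most three of the corresponding similarities determine the rooted species tree, with no molecular clock, no outgroup and arbitrary population sizes.

As a consequence, incomplete lineage sorting can make reconstruction easier than it would be if all genes agreed. Suppose that one species lies at depth $D_1$ and the others at depth $D\ge D_1$. On a single tree, resolving a branch of length $f$ requires order $f^{-2}e^{4D}$ sites. Under the coalescent, order $f^{-2}e^{2(D+D_1)}$ sites suffice. We determine the trade-off between the number and the length of the genes in this long-branch regime, up to constant factors. When the shallowest species is an outgroup, we do so for arbitrary leaf depths. Finally, for balanced trees with an outgroup and long edges of fixed length, we beat the single-tree lower bound by a power of the number of species.

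## 1 Introduction

An ancient rapid radiation is hard to resolve for two reasons. Its long terminal branches erase most of the signal in the sequences. Its short internal branches cause incomplete lineage sorting (ILS), so that different genes evolve on different trees.

The first obstacle is well understood when all sites share one tree. The number of sites required grows like the inverse square of the shortest branch [SS02] and exponentially in the length of the long ones [FS09, MS12]. On large trees with long edges it is polynomial in the number of species [Mos03, MRS11]. It is natural to expect the second obstacle only to add to the first. Fischer and Steel [FS09, Section 6], for instance, remark that lineage sorting is unlikely to help where their single-tree bound rules out reconstruction.

The known results under the multispecies coalescent (MSC) [RY03] fit this expectation. The METAL algorithm of Dasarathy, Nowak and Roch [DNR15] has the same exponential dependence on depth as single-tree distance methods. Mossel and Roch [MR17] found the trade-off $m\asymp 1/(f^2\sqrt k)$ between the number $m$ of genes and their length $k$, under a clock. Dasarathy, Mossel, Nowak and Roch [DMNR17] removed the clock with a *stochastic Farris transform*, which adds noise to the sequences until all leaves are equally far from the root. The last two papers treat depth as a constant, and [DMNR17] leaves its role open.

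The classical Farris transform is computed from one row of the distance matrix, namely the distances to a reference taxon. On a single tree, any positive row is compatible with every topology. Under the MSC the row changes from gene to gene, which is a difficulty that [DMNR17] must overcome. Here we ask instead: **what does this row alone say about the species tree?**

It determines the entire rooted topology. Two species whose lineages tend to merge early have distances to the reference that rise and fall together across genes. This can be detected even when a direct comparison of their sequences is essentially noise. We show that the resulting method beats the single-tree lower bound, by up to a square root in the depth factor, and we prove matching lower bounds for all methods.

The closest identifiability results recover the root from unrooted gene tree topologies on at least five species [ADR11], or from full unrooted weighted gene trees [DMNR17, Theorem 3]. Covariances of pairwise distances under the MSC have been computed before, to study $F_{ST}$ [GN22] and to quantify the uncertainty of distance methods [AYBG25]. We use them as the signal.

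The results are stated in Section 2 and the method is described in Section 3. The proofs are in Appendices A to D.

## 2 Background and main results

### 2.1 Basic definitions

**Species phylogeny and gene trees.** We use the model of [DMNR17]. A species phylogeny $S$ is a rooted binary tree with root $r$ and leaves $L=\{1,\dots,n\}$. Each edge $e$ has a length $\tau_e$ in coalescent units and a mutation rate $\mu_e$ per coalescent unit, which absorbs the population size. Above $r$ is a population of infinite length with its own rate. The *weighted length* of $e$ is $\mu_e\tau_e$. We write $\mu_{xy}$ for the weighted distance in $S$, and set
$$a_x=\mu_{rx},\qquad \Delta_{xy}=a_x-a_y .$$

A gene tree $G$ is obtained by following one lineage from each leaf backwards in time. Any two lineages in the same population merge at rate $1$. We write $\delta_{xy}$ for the weighted distance in $G$, and $G_A$ for the restriction of $G$ to $A\subseteq L$. The rooted triple in which $x$ and $y$ are closest is denoted $xy|z$.

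**Sequence data.** We observe $m$ independent genes. Given its gene tree, each has $k$ independent Jukes–Cantor sites. We absorb the usual factor $4/3$ into the rates. Thus along a branch of weighted length $t$ a state is copied with probability $e^{-t}$, and is otherwise resampled uniformly. Leaves $x$ and $y$ then disagree at a site with probability $\frac34(1-q_{xy})$, where
$$q_{xy}=e^{-\delta_{xy}}$$
is their *similarity*.

**Definition 1 (Depth profile).** Fix $n$, $g$ and $0<\mu_L\le\mu_U$. Given $f\le g$ and depths $2+n\mu_Ug\le D_1\le\dots\le D_n$, let $\mathcal S$ be the class of species phylogenies with

- internal edge lengths in $[f,g]$;
- mutation rates in $[\mu_L,\mu_U]$;
- $|a_x-D_x|\le1$ for every leaf $x$.

Put $\varepsilon_x=e^{-D_x}$, $\varepsilon_A=\prod_{x\in A}\varepsilon_x$, and
$$s_{xy}=\min\{1,\;k\,\varepsilon_x^2\varepsilon_y^2\}.$$

The number $s_{xy}$ is the squared signal-to-noise ratio, capped at $1$, with which one gene measures $q_{xy}$. The lower bound on $D_1$ makes every leaf edge have weighted length at least $1$.

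Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $n,g,\mu_L,\mu_U$. In particular they do not depend on $f$, $k$ or the depths. Estimators may depend on the class. We write $\vee$ for the maximum.

### 2.2 Main results

**Theorem 1 (Data requirement).** *Let $n\ge4$, $k\ge1$ and $\eta\le1/8$, and let $f$ be below a suitable constant. Assume $k\varepsilon_{n-2}^2\varepsilon_n^2\le1$. The number of genes that is necessary and sufficient to recover the unrooted topology with worst-case error probability at most $\eta$ is*
$$m\asymp\frac{\log(1/\eta)}{f^2\,I},$$
*where:*

*(a) over the trees in $\mathcal S$ in which leaf $1$ is a child of the root,*
$$I=s_{n-2,n}\ \vee\ s_{1,n-2}\,s_{1,n};$$

*(b) over all of $\mathcal S$, when $D_2=\dots=D_n$,*
$$I=s_{2,n}\ \vee\ s_{1,n}^3 .$$

*The upper bounds are attained in polynomial time.*

In each formula the first term comes from comparing deep leaves directly, as one would on a single tree. The second comes from comparing each of them with leaf $1$. The assumption on $k$ says that one gene cannot compare the deepest leaves accurately.

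For example, take case (b) with $D_1$ and $\eta$ constant and $D_2=\dots=D_n=D$. There are three regimes.

- **Short genes.** If $k\lesssim e^{D}$, then $m\asymp e^{4D}/(kf^2)$. Only the total number of sites matters.
- **Intermediate genes.** If $e^{D}\lesssim k\lesssim e^{2D}$, then $m\asymp e^{6D}/(k^3f^2)$. The number of genes falls as the cube of their length.
- **Long genes.** If $e^{2D}\lesssim k\le e^{4D}$, then $m\asymp f^{-2}$, whatever the depth.

**Corollary 1 (Discordance helps).** *In case (b), let $D=D_n$ and $\eta=1/8$.*

1. *Under the MSC, the least total number of sites $mk$, over all $k\le e^{4D}$, is of order $f^{-2}e^{2(D+D_1)}$.*
2. *If all sites evolve on $S$ itself, every method needs $\Omega(f^{-2}e^{4D})$ sites.*
3. *Under the MSC with $k\le e^{4D}$, every method that sees the sequences only after the stochastic Farris transform with exact offsets needs $\Omega(f^{-2}e^{4D})$ sites.*

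The gain is $e^{2(D-D_1)}$, and $D-D_1$ is the offset that the transform removes.

### 2.3 Proof idea and further results

**One row suffices.** The new terms in Theorem 1 come from the following result.

**Theorem 2 (Identifiability from distances to one leaf).** *Let $S$ be any species phylogeny with $n\ge3$ leaves, and let $o$ be any leaf. The joint moments of order at most three of $(q_{ox})_{x\ne o}$ determine the rooted topology of $S$. Moments of order at most two do not suffice in general.*

*Moreover, if $S\in\mathcal S$, $k\ge3$ and $\eta\le1/8$, then Algorithm 1 below recovers the rooted topology with probability at least $1-\eta$ from $Cf^{-2}s_{1n}^{-3}\log(1/\eta)$ genes. It only compares sequences with the sequence of leaf $1$.*

**Lower bounds.** When the comparisons are noisy, the information in a gene expands into moments of its gene tree. A moment of $q_{xy}q_{x'y'}\cdots$ carries weight $s_{xy}s_{x'y'}\cdots$. We construct pairs of species trees for which all moments of weight above $I$ agree. Comparisons that are not noisy are handled by conditioning on part of the gene tree.

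**Large trees.** The gain does not require unbounded edge lengths. Let $\mathcal T_H$ be the following class. A complete binary tree of height $H$, with unknown leaf labels, is joined at a new root to an outgroup leaf $o$, so that $n=2^H+1$. Every edge has length $\tau$, and every population has rate $\mu$.

**Theorem 3 (A polynomial gain on deep trees).** *Fix $\mu,\tau>0$ with $\ell:=\mu\tau\ge\log2$, and put*
$$b=2\ell-\log 2,\qquad \beta=\frac{2b}{\log2},\qquad \vartheta=\frac{2(\ell+\tau)}{2(\ell+\tau)+b}\in\left(\tfrac12,1\right).$$
*The following hold over $\mathcal T_H$, with constants depending only on $\mu$ and $\tau$.*

*(a) If all sites evolve on the species tree itself, every method that recovers the unrooted topology with probability $7/8$ needs $\Omega(n^\beta)$ sites.*

*(b) Under the MSC, for a suitable gene length, a polynomial-time algorithm recovers the topology with probability $1-1/n$ from $O(n^{\vartheta\beta}\log n)$ sites in total.*

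Part (a) is a bound of the kind proved in [Mos03, MRS11]. We include a proof because the comparison needs this exponent.

## 3 Key ideas in the reference test

Let $h_{xy}$ be the weighted height above $r$ at which the lineages of $x$ and $y$ merge. If they merge below $r$, it is minus the weighted distance from $r$. Then
$$q_{xy}=e^{-a_x-a_y}\,U_{xy},\qquad U_{xy}=e^{-2h_{xy}}.\tag{1}$$
The topology is encoded in $U$, and the depths $a_x$ are the nuisance.

### 3.1 Preliminary step: covariances in one row

Fix distinct leaves $o,x,y$, with most recent common ancestor $v$. Let $p$ be the probability that the two closest of them do not merge below $v$.

The *star law* is the law of the gene tree given that three lineages reach $v$. In this subsection we measure heights from $v$, which multiplies all the $U$'s by one constant. Under the star law, define
$$\varphi_i=\mathbb E_*U_{ox}^i,\qquad \Gamma_{ij}=\mathrm{Cov}_*(U_{ox}^i,U_{oy}^j),\qquad V_{ij}=\varphi_{i+j}-\varphi_i\varphi_j .$$
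The mutation rates above $v$ need not be equal.

**Proposition 1 (Covariances).** *For $i,j\in\{1,2\}$,*
$$\mathrm{Cov}(U_{ox}^i,U_{oy}^j)=\begin{cases}p\,\Gamma_{ij}+(1-p)V_{ij}&\text{if }xy|o,\\ p\,\Gamma_{ij}&\text{if }ox|y\text{ or }oy|x.\end{cases}$$
*Moreover $\Gamma_{ij}=\Gamma_{ji}\ge c$ and $V_{ij}-\Gamma_{ij}\ge c$, where $c>0$ depends only on $\mu_L,\mu_U$.*

> **Key idea 1: The covariance is symmetric in $i$ and $j$ for every topology, even when $x$ and $y$ are not exchangeable. Any asymmetry in the observed covariances is therefore due to the leaf depths.**

### 3.2 Algorithm 1: the reference test

Call the subtrees hanging off the path from $o$ to $r$ the *side clades*. Define
$$R_{xy}=e^{\Delta_{xy}}\frac{\mathbb E q_{ox}}{\mathbb E q_{oy}},\qquad B_{xy}=\frac{\mathbb E[q_{ox}q_{oy}]}{\mathbb E q_{ox}\,\mathbb E q_{oy}},\qquad F_{xy}=\frac{\mathbb E q_{xy}}{\mathbb E q_{ox}\,\mathbb E q_{oy}}.$$
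The quantity $F$ is the classical Farris transform of the mean similarities, in multiplicative form. The quantity $B$ replaces it using the row of $o$ only.

**Proposition 2 (Height differences and triples).** *There is a constant $c_1>0$ such that:*

*(i) For all distinct $x,y\neq o$,*
$$\Delta_{xy}=\log\frac{\mathrm{Cov}(q_{ox},\,q_{oy}^2)}{\mathrm{Cov}(q_{ox}^2,\,q_{oy})}.$$

*(ii) If $xy|o$ then $R_{xy}=1$. If $ox|y$ then $R_{xy}=1/R_{yx}\ge1+c_1f$.*

*(iii) If $x,y,z$ lie in one side clade and $xy|z$, then for both $X=B$ and $X=F$,*
$$X_{xz}=X_{yz}\quad\text{and}\quad X_{xy}\ge(1+c_1f)X_{xz}.$$

Part (i) plays the role of [DMNR17, Proposition 2], but needs no conditioning on the gene tree topology.

By (iii), any two of the three values of $X$ determine the triple. If they are equal, the omitted pair is the closest. Otherwise the pair with the larger value is. In particular, the worst pair $\{n-1,n\}$ is never needed.

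> **Algorithm 1 (Reference test).** Take $o=1$. Regard two positive numbers as equal if the larger is less than $1+c_1f/2$ times the smaller.
>
> 1. Estimate the moments of order at most three of $(q_{1x})_x$, as in Proposition 3.
> 2. For all $x,y$, estimate $R_{xy}$ using Proposition 2(i), and compare it with $1$. This gives the side clades and their order along the path to the root.
> 3. Resolve each triple inside a side clade from two values of $B$, avoiding the pair $\{n-1,n\}$.

> **Key idea 2: A coalescence time is shared by all sites of a gene. Products of estimates from disjoint blocks of the gene are therefore unbiased for joint moments, however noisy each estimate is.**

**Proposition 3 (Estimating moments).** *Let $S\in\mathcal S$, and let $A_1,\dots,A_d$ be pairs of leaves, possibly repeated, with $d\le\min\{3,k\}$. For $\zeta\le1$ and $\eta\le1/8$, the moment $\mathbb E\prod_iq_{A_i}$ can be estimated to relative error $\zeta$, with probability $1-\eta$, from*
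$$\frac{C\log(1/\eta)}{\zeta^2\prod_is_{A_i}}$$
*genes. Only the pairs $A_i$ are compared.*

## 4 Concluding remarks

Gene tree variation carries information that is absent from a single tree, so single-tree lower bounds do not transfer to the MSC. Several problems remain open.

1. We do not know the data requirement for an arbitrary depth profile when the shallowest leaf is not known to be an outgroup.
2. We have not shown that the exponent in Theorem 3(b) is optimal.
3. Our constants deteriorate as the rates $\mu_e$ tend to $0$, because the covariances vanish. They would have to be tracked to assess the method in practice.
4. Variation of mutation rates across genes also creates covariance within a row. It would be interesting to separate this from the coalescent signal.

## References

[ADR11] E. Allman, J. Degnan, J. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.* 62 (2011).

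[AYBG25] G. Aliatimis, R. Yoshida, B. Boyaci, J. Grant. Covariance decomposition for distance based species tree estimation. arXiv:2506.16425.

[BNR19] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2 (2019).

[DMNR17] G. Dasarathy, E. Mossel, R. Nowak, S. Roch. Coalescent-based species tree estimation: a stochastic Farris transform. arXiv:1707.04300. Journal version in *J. Math. Biol.* 84 (2022).

[DNR15] G. Dasarathy, R. Nowak, S. Roch. Data requirement for phylogenetic inference from multiple loci: a new distance method. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 12 (2015).

[FS09] M. Fischer, M. Steel. Sequence length bounds for resolving a deep phylogenetic divergence. *J. Theor. Biol.* 256 (2009).

[GN22] G. Guerra, R. Nielsen. Covariance of pairwise differences on a multi-species coalescent tree and implications for $F_{ST}$. *Phil. Trans. R. Soc. B* 377 (2022).

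[Mos03] E. Mossel. On the impossibility of reconstructing ancestral data and phylogenies. *J. Comput. Biol.* 10 (2003).

[MR17] E. Mossel, S. Roch. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. *Ann. Appl. Probab.* 27 (2017).

[MRS11] E. Mossel, S. Roch, A. Sly. On the inference of large phylogenies with long branches: how long is too long? *Bull. Math. Biol.* 73 (2011).

[MS12] I. Martyn, M. Steel. The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[Roc10] S. Roch. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* 327 (2010).

[RY03] B. Rannala, Z. Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics* 164 (2003).

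[SS02] M. Steel, L. Székely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM J. Discrete Math.* 15 (2002).

## A Covariance formulas: proofs

**Proof (Proposition 1).** Let $E$ be the event that the two closest leaves merge below $v$. Given $E^c$, the gene tree has the star law.

Suppose $ox|y$. Then $U_{oy}$ has the same law given $E$ as given $E^c$, and given $E$ it is independent of $U_{ox}$. The law of total covariance gives $p\Gamma_{ij}$. The case $oy|x$ is the same. If $xy|o$, neither marginal law depends on $E$, and $U_{ox}=U_{oy}$ on $E$. This gives the remaining case. The identity $\Gamma_{ij}=\Gamma_{ji}$ holds because the star law is exchangeable.

For the bounds, work under the star law. Let $T_x,T_y$ be the times, in coalescent units above $v$, at which $o$ merges with $x$ and with $y$. Each is standard exponential. The probability that $o$ has merged with neither by time $t$ is
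$$e^{-3t}+\int_0^te^{-3w}e^{-(t-w)}\,dw=e^{-2t}\cosh t .$$
By the Markov property,
$$\mathbb P[T_x>t,\ T_y>t']=e^{-t-t'}\cosh(t\wedge t').$$

Now $U_{ox}=\psi(T_x)$, where $\psi(t)=\exp(-2\int_0^t\mu(w)\,dw)$ and $\mu(w)$ is the rate at time $w$ above $v$. Write $\psi^i(T)=1+\int_0^\infty(\psi^i)'(t)\mathbf 1\{T>t\}\,dt$. Then
$$\Gamma_{ij}=\iint e^{-t-t'}\big(\cosh(t\wedge t')-1\big)\,(\psi^i)'(t)\,(\psi^j)'(t')\,dt\,dt'.$$
The same formula with $\exp$ in place of $\cosh$ gives $V_{ij}$. Hence $V_{ij}-\Gamma_{ij}$ is the same integral with $\sinh(t\wedge t')$ in place of $\cosh(t\wedge t')-1$. Both integrands are nonnegative, and both are bounded below by a constant on $[\frac12,1]^2$. ∎

**Proof (Proposition 2).** (i) By Proposition 1,
$$\mathrm{Cov}(U_{ox},U_{oy}^2)=\mathrm{Cov}(U_{ox}^2,U_{oy})>0.$$
By (1), the ratio of the corresponding covariances of the $q$'s is $e^{-a_x-2a_y}/e^{-2a_x-a_y}=e^{\Delta_{xy}}$.

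(ii) By (1), $R_{xy}=\mathbb EU_{ox}/\mathbb EU_{oy}$. The mean $\mathbb EU_{ox}$ depends only on the most recent common ancestor of $o$ and $x$, so $R_{xy}=1$ if $xy|o$.

If $ox|y$, measure heights from $v$. Then $U_{ox}\ge1$ on $E$, so $\mathbb EU_{ox}\ge(1-p)+p\varphi_1$. Also $\mathbb EU_{oy}=\varphi_1\le1/(1+2\mu_L)$ and $p\le e^{-f}$. Therefore
$$ox|y\quad\Longrightarrow\quad \mathbb EU_{ox}\ge\big(1+2\mu_L(1-e^{-f})\big)\,\mathbb EU_{oy}.\tag{2}$$
This inequality also underlies [DNR15, Theorem 3].

(iii) All triples consisting of $o$ and two leaves of the side clade have the same top vertex, and hence the same star law. Let $p_{xy}$ be the value of $p$ for $\{o,x,y\}$. By Proposition 1,
$$B_{xy}=\frac{\varphi_2-p_{xy}(V_{11}-\Gamma_{11})}{\varphi_1^2}.\tag{3}$$
Here $p_{xz}=p_{yz}\ge e^{-ng}$, $p_{xy}\le e^{-f}p_{xz}$ and $B_{xz}\le C$. The claim for $B$ follows.

For $F$, (1) gives $F_{xz}=F_{yz}$ and $F_{xy}/F_{xz}=\mathbb EU_{xy}/\mathbb EU_{xz}$. Now apply (2) to the triple $xy|z$. ∎

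## B Main theorem: upper bounds

We use the median-of-means bound. If $\mathbb EX^2\le M\alpha^2$ with $M\ge1$, then $\mathbb EX$ can be estimated within $\alpha$, with probability $1-\eta$, from $CM\log(1/\eta)$ independent copies. This follows from Chebyshev's inequality within batches and Hoeffding's inequality for the median.

**Proof (Proposition 3).** Take $\min\{3,k\}$ disjoint blocks of at least $k/5$ sites each. Let $\hat q_i$ be $1$ minus $4/3$ times the fraction of sites in block $i$ at which the pair $A_i$ disagrees. Given $G$, the $\hat q_i$ are independent with means $q_{A_i}$.

In $\mathcal S$ we have $U_{xy}\le C$. Hence
$$\mathbb E[\hat q_i^{\,2}\mid G]\le C\varepsilon_{A_i}^2+C/k\le C\varepsilon_{A_i}^2/s_{A_i}.$$
So $\prod_i\hat q_i$ is unbiased, with second moment at most $C\prod_i\varepsilon_{A_i}^2/s_{A_i}$.

With probability at least $c$, all lineages merge within one coalescent unit above $r$. Therefore $\mathbb E\prod_iq_{A_i}\ge c\prod_i\varepsilon_{A_i}$. Apply the median-of-means bound. ∎

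**Proof (Theorem 2).** Propositions 1 and 2 make no use of the bounds on leaf depths, and any fixed tree satisfies the other bounds for some $f,g,\mu_L,\mu_U$. Proposition 2(i) and (ii) determine the triples containing $o$, and hence the side clades and their order. Part (iii) determines each side clade. This proves identifiability. The example in Section C.3 shows that order two is not enough.

Now let $S\in\mathcal S$. By Proposition 1 and $p\ge e^{-ng}$, each covariance in Proposition 2(i) is at least $c$ times each of the two terms of which it is the difference. So a small relative error $\zeta$ in the moments causes a relative error at most $C\zeta$ in $R$ and $B$.

For $\zeta$ a small constant multiple of $f$, every comparison in Algorithm 1 is then correct. Each moment used has $\prod_is_{A_i}\ge s_{1n}^3$. Proposition 3 and a union bound finish the proof. ∎

**Proof (Theorem 1, upper bounds).** As above, it is enough to estimate the relevant moments to relative error $cf$.

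(a) The leaves $2,\dots,n$ form a single side clade. By Proposition 2(iii), it suffices to know either $F_{xy}$ or $B_{xy}$ for all pairs other than $\{n-1,n\}$.

For $F$, the moments needed have $\prod_is_{A_i}\ge s_{n-2,n}$. For $B$, they have $\prod_is_{A_i}\ge s_{1,n-2}s_{1,n}$. Use the better option. The second needs $k\ge2$, but for $k=1$ the first is at least as good.

(b) If a quartet has unrooted topology $xy|zw$, then (1) and (2) give
$$\mathbb Eq_{xy}\,\mathbb Eq_{zw}\ge(1+cf)\,\mathbb Eq_{xz}\,\mathbb Eq_{yw}=(1+cf)\,\mathbb Eq_{xw}\,\mathbb Eq_{yz}.$$
This is the four-point test of [DNR15]. By Proposition 3 it attains the term $s_{2,n}$.

Theorem 2 attains the term $s_{1,n}^3$ when $k\ge3$. When $k\le2$ we have $s_{1,n}^3\le4s_{2,n}$, so the four-point test suffices. ∎

## C Main theorem: lower bounds

### C.1 Comparing two laws of a gene

Let $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, which is at most $\chi^2(P\|P')$. The two error probabilities of any test based on $m$ samples sum to at least $\frac12(1-\mathrm{Hel}^2/2)^{2m}$. So if $\mathrm{Hel}^2\le1$ and both errors are at most $\eta\le1/8$, then
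$$m\ge c\log(1/\eta)/\mathrm{Hel}^2.\tag{4}$$
It therefore suffices to find two trees in the class, with different unrooted topologies, whose one-gene laws satisfy $\mathrm{Hel}^2\le Cf^2I$.

Let $p_G$ be the density of one site on $G$ with respect to the uniform law. Leaf edges have weighted length at least $1$, so $c\le p_G\le C$.

Identify the four states with $\mathbb Z_2^2$ and expand $p_G$ in characters. A character assigns a label in $\mathbb Z_2^2$ to each leaf. Its coefficient vanishes unless the labels sum to zero. In that case it is $e^{-t}$, where $t$ is the total weighted length of the edges for which the labels on one side have nonzero sum. Grouping characters by their support gives
$$p_G=1+\sum_{A\subseteq L,\ |A|\ge2}\Phi_A^G,\qquad \|\Phi_A^G\|_\infty\le C\varepsilon_A .\tag{5}$$
The function $\Phi_A^G$ depends on $G$ only through $G_A$. For a pair, $\Phi^G_{\{x,y\}}$ is $q_{xy}$ times a fixed function.

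In the next two lemmas, $G$ and $G'$ are random gene trees satisfying these bounds, and $P,P'$ are the resulting laws of a gene with $k$ sites.

**Lemma 1 (Coupling).** *If $G$ and $G'$ can be coupled so that $\|p_G-p_{G'}\|_\infty\le\alpha$, then $\sum P^2/P'\le e^{Ck\alpha^2}$.*

**Proof.** The map $(P,P')\mapsto\sum P^2/P'$ is jointly convex. For fixed trees it equals $(1+\chi^2(p_G\|p_{G'}))^k\le(1+C\alpha^2)^k$. ∎

The second lemma is a moment-matching bound, in the spirit of those used for Gaussian mixtures [BNR19]. Fix $K\subset L$, possibly empty, and let
$$\mathcal A=\{A\subseteq L:\ |A|\ge2,\ A\not\subseteq K\}.$$
Suppose that $G$ and $G'$ are coupled so that $G_K=G'_K$. The *weight* of a tuple $(A_1,\dots,A_d)\in\mathcal A^d$ is $\prod_ik\varepsilon_{A_i}^2$. The tuple is *matched* if
$$\mathbb E\big[\Phi^G_{A_1}\otimes\dots\otimes\Phi^G_{A_d}\mid G_K\big]=\mathbb E\big[\Phi^{G'}_{A_1}\otimes\dots\otimes\Phi^{G'}_{A_d}\mid G_K\big]\quad\text{a.s.}$$

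**Lemma 2 (Moment matching).** *Suppose that for every $A\in\mathcal A$,*
$$k\varepsilon_A^2\le1\qquad\text{and}\qquad\mathbb E\big[\|\Phi_A^G-\Phi_A^{G'}\|_\infty\mid G_K\big]\le Cf\varepsilon_A.\tag{6}$$
*If every unmatched tuple has weight at most $W$, then $\mathrm{Hel}^2(P,P')\le Cf^2W$.*

**Proof.** By convexity of $\mathrm{Hel}^2$, it suffices to prove the bound conditionally on $G_K$. Let $p_0$ be the average of $p_G$ over the states outside $K$. It depends only on $G_K$, and $c\le p_0\le C$. Let $\mathbb E_0$ and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to independent sites $\xi^1,\dots,\xi^k$ with density $p_0$. Put
$$u=\frac{p_G}{p_0}-1=\frac1{p_0}\sum_{A\in\mathcal A}\Phi_A^G,\qquad \Lambda=\mathbb E\prod_{j=1}^k\big(1+u(\xi^j)\big),$$
where $\mathbb E$ averages over the gene tree. Define $u'$ and $\Lambda'$ in the same way from $G'$. Then $\Lambda$ and $\Lambda'$ are the likelihood ratios of the two laws against $p_0^{\otimes k}$.

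We have $\mathbb E_0u'=0$, $|u'|\le C/\sqrt k$ and $1+u'\ge c$. Hence $(1+u')^{-2}\le1-2u'+C/k$. By Jensen's inequality, $\mathbb E_0\Lambda'^{-2}\le(1+C/k)^k$, which is bounded. By Cauchy–Schwarz,
$$\mathrm{Hel}^2\le\mathbb E_0\frac{(\Lambda-\Lambda')^2}{\Lambda'}\le C\|\Lambda-\Lambda'\|_4^2 .$$

Expanding the products gives $\Lambda-\Lambda'=\sum_{d=1}^k\Psi_d$, where
$$\Psi_d=\sum_{j_1<\dots<j_d}T_d(\xi^{j_1},\dots,\xi^{j_d}),\qquad T_d=\mathbb E\,u^{\otimes d}-\mathbb E\,u'^{\otimes d}.$$
The function $T_d$ is a sum over at most $2^{nd}$ tuples. A matched tuple contributes zero. By (5), (6) and telescoping, an unmatched tuple contributes at most $C^df\prod_i\varepsilon_{A_i}$ in absolute value. Thus
$$\|T_d\|_\infty\le C^df\sqrt{W/k^d}.$$
Since $T_d$ has mean zero in each argument, the summands of $\Psi_d$ are orthogonal. Hence $\|\Psi_d\|_2\le C^df\sqrt{W/d!}$.

We now use hypercontractivity [OD14, Theorem 10.21]. On a product of copies of a finite probability space whose atoms have mass at least $\kappa$, any sum $\Psi$ of functions of at most $d$ coordinates satisfies
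$$\|\Psi\|_4\le(\sqrt3\,\kappa^{-1/4})^d\,\|\Psi\|_2 .$$
Here $\kappa\ge c$. So $\|\Lambda-\Lambda'\|_4\le f\sqrt W\sum_{d\ge1}C^d/\sqrt{d!}$, and the series converges. ∎

### C.2 Proof of the lower bound in Theorem 1(a)

Write $x=n-2$, $y=n-1$, $z=n$ and $K=\{1,\dots,n-3\}$. We use two trees $S_x$ and $S_y$, with all rates equal to $\mu_L$, leaf $1$ as outgroup, and $a_w=D_w$ for every leaf $w$.

In both trees, $\{x,y,z\}$ is a clade with top vertex $v$. Its topology is $xz|y$ in $S_x$ and $yz|x$ in $S_y$, with an internal edge of length $f$. The trees agree outside this clade. All other internal edges have length $g$, including the edge above $v$.

Let $E$ be the event that a coalescence occurs on the short edge. Given $E^c$, the gene tree has the same law under both trees. Let $P_0$ be the resulting law of a gene, and let $Q_x,Q_y$ be the laws given $E$. As in [MR17], the one-gene laws are mixtures:
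$$P_x=e^{-f}P_0+(1-e^{-f})Q_x,\qquad P_y=e^{-f}P_0+(1-e^{-f})Q_y.$$
Consequently
$$\mathrm{Hel}^2(P_x,P_y)\le2f^2\big(\chi^2(Q_x\|P_0)+\chi^2(Q_y\|P_0)\big).\tag{7}$$

By sampling consistency of the coalescent, $G_{L\setminus z}$ is independent of $E$ and has the same law under both trees. The same is true of $G_{K\cup z}$. There are three cases.

**Case 1: $k\varepsilon_1^2\varepsilon_x^2\le1$.** Couple the gene trees so that they share $G_K$ and the event $E$, and coincide on $E^c$. Since $\mathbb P[E\mid G_K]\le f$, condition (6) holds.

A tuple whose union lies in $L\setminus z$ or in $K\cup z$ is matched. So an unmatched tuple involves $z$ and at least one of $x,y$.

- If one set contains both, the weight is at most $s_{xz}$.
- Otherwise they occur in two different sets, and the weight is at most $s_{1x}s_{1z}$.

Lemma 2 gives $\mathrm{Hel}^2\le Cf^2I$.

**Case 2: $k\varepsilon_1^2\varepsilon_z^2\le1<k\varepsilon_1^2\varepsilon_x^2$.** Here $I\ge s_{1z}$. Couple the gene trees behind $Q_x$ and $P_0$ so that they agree on $L\setminus z$. By (5), their site densities differ by at most $C\varepsilon_1\varepsilon_z$. Lemma 1 gives
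$$\chi^2(Q_x\|P_0)\le e^{Cs_{1z}}-1=O(s_{1z}).$$
The same holds for $Q_y$. Now apply (7).

**Case 3: $k\varepsilon_1^2\varepsilon_z^2>1$.** Here $I=1$. Generate the gene tree behind $P_0$ by first drawing $G_{L\setminus z}$ and then adding the lineage of $z$. Above $v$, this lineage joins each lineage in its population at rate $1$.

Let $E'$ be the event that it joins the ancestral line of $x$ on the edge above $v$. At most two other lineages are present on that edge, so
$$\mathbb P[E'\mid G_{L\setminus z}]\ge\int_0^ge^{-2t}\,dt\ge c.$$
Let $Q'$ be the law of a gene when $G_{L\setminus z}$ has its usual law and $z$ is then added conditionally on $E'$. Then $P_0\ge cQ'$.

On $E'$, as on the event $E$ in $S_x$, the lineage of $z$ meets those of $K$ exactly where the lineage of $x$ does. So the gene trees behind $Q_x$ and $Q'$ can be coupled to agree on both $L\setminus z$ and $K\cup z$. By (5), their site densities then differ by at most $C\varepsilon_x\varepsilon_z$. By Lemma 1 and the assumption $k\varepsilon_x^2\varepsilon_z^2\le1$,
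$$\chi^2(Q_x\|P_0)\le c^{-1}\sum Q_x^2/Q'\le C.$$
The same argument applies to $Q_y$. Now apply (7).

In all cases $\mathrm{Hel}^2(P_x,P_y)\le Cf^2I$, and (4) concludes. ∎

### C.3 Proof of the lower bound in Theorem 1(b)

Let $D=D_n$. If $k\varepsilon_1^2\varepsilon_n^2>1$, then $I=1$ and Case 3 above applies. So assume $k\varepsilon_1^2\varepsilon_n^2\le1$.

Let $S$ be the caterpillar in which the leaves $2,\dots,n$ attach, in this order, to the path from leaf $1$ to the root. Let $S'$ have the reverse order. Give all internal edges length $f$ and all populations rate $\mu=\mu_L$. Choose the leaf edges so that $a_1=D_1$ and $\mu_{1x}=D_1+D$ for all $x\ne1$.

Then $|a_x-D|\le2n\mu f$, so both trees lie in $\mathcal S$ for small $f$. Their rooted topologies differ for $n\ge3$, and their unrooted topologies differ for $n\ge4$.

In both trees, $\delta_{1x}=D_1+D+2\mu T$ with $T$ standard exponential. So each $q_{1x}$ has the same law in both. The triple $\{1,x,y\}$ has internal length $t=|x-y|f$ in both trees, and leaf $1$ belongs to its closest pair. Measured from the top of the triple, the means of $U_{1x}$ and $U_{1y}$ are $\varphi_1$ and $e^{2\mu t}\varphi_1$, in some order. Proposition 1 gives
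$$\frac{\mathrm{Cov}(q_{1x},q_{1y})}{\mathbb Eq_{1x}\,\mathbb Eq_{1y}}=e^{-(1+2\mu)t}\,\frac{\Gamma_{11}}{\varphi_1^2}$$
in both trees. Thus all moments of order at most two of $(q_{1x})_x$ agree.

Apply Lemma 2 with $K=\emptyset$. With probability $1-O(f)$, neither tree has a coalescence below the root. On that event the gene trees can be coupled to differ only in their leaf edges, by $O(f)$. Such a change multiplies each $\Phi_A$ by $e^{O(f)}$, so (6) holds.

An unmatched tuple has one of two forms.

- It contains a set with two leaves other than $1$. Its weight is then at most $s_{2,n}$.
- It consists of at least three sets of the form $\{1,x\}$. Its weight is then at most $s_{1,n}^3$.

Lemma 2 and (4) conclude. ∎

### C.4 Proof of Corollary 1

(1) In Theorem 1(b) we have $I\le s_{1,n}\le ke^{-2(D+D_1)}$, which gives the lower bound. For $k=\lfloor e^{2(D+D_1)}\rfloor$ we have $I\ge1/8$, which gives the upper bound.

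(2) Let the sites evolve directly on the trees $S_x$ and $S_y$ of Section C.2. Their restrictions to $L\setminus z$ agree, as do their restrictions to $K\cup z$. So the terms of (5) agree unless $A$ contains $z$ and one of $x,y$.

For such $A$, the nonzero coefficients are $O(e^{-2D})$ and differ between the two trees by a factor $e^{O(f)}$. The $\chi^2$ divergence per site is therefore $O(f^2e^{-4D})$. Apply (4) to the sites.

(3) The trees $S_x$ and $S_y$ have the same offsets. The transform lengthens the edge of leaf $1$ by $D-D_1$ in both. Its output is thus distributed as the data of Section C.2 for the constant profile $D$, where $I=ke^{-4D}$. ∎

## D Deep trees: proofs

In this section constants depend only on $\mu$ and $\tau$. A clade of *level* $i$ has $2^i$ leaves, and the root $r$ is at level $H+1$.

### D.1 Proof of Theorem 3(b)

We build the tree from the leaves up, averaging over clades already found, as in [Roc10]. Low levels are resolved by direct comparisons and high levels by comparisons with $o$.

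**Clade averages.** At a given site, let $\sigma_x=1$ if the state at $x$ is a purine and $\sigma_x=-1$ otherwise. Given $G$, we have $\mathbb E\sigma_x\sigma_y=q_{xy}\le e^{-\mu_{xy}}$. A fourth moment of the $\sigma$'s equals the product of second moments over a pairing with edge-disjoint paths. It is therefore at most the sum of these products over all three pairings.

For a clade $A$ of level $i$, let $Y_A=2^{-i}\sum_{x\in A}\sigma_x$. Since $2e^{-2\ell}\le\frac12$,
$$\mathbb E[Y_A^2\mid G]\le2^{-i}\Big(1+\sum_{j\ge1}2^{j-1}e^{-2j\ell}\Big)\le2\cdot2^{-i},\qquad \mathbb E[Y_A^4\mid G]\le12\cdot4^{-i}.\tag{8}$$
Let $A,A'$ be distinct clades of level $i\le H-2$, with most recent common ancestor at level $j$. They are sisters exactly when $j=i+1$.

**Direct statistic.** Let $X$ be the average of $Y_AY_{A'}$ over the sites of a gene. Then $\mathbb EX=e^{-2j\ell}/(1+2\mu)$. The value for sisters exceeds all the others by at least $ce^{-2i\ell}$. By (8),
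$$\mathbb EX^2\le e^{-4i\ell}+12\cdot4^{-i}/k=e^{-4i\ell}\big(1+12e^{2bi}/k\big).$$
The median of means therefore estimates $\mathbb EX$ within a third of the gap, with probability $1-n^{-4}$, provided
$$m\ge CH\big(1+e^{2bi}/k\big).\tag{9}$$

**Reference statistic.** Let $k$ be even. Average $\sigma_oY_A$ over the first half of the gene and $\sigma_oY_{A'}$ over the second half. Let $Z$ be the product of the two averages. Its mean is the average of $\mathbb E[q_{ox}q_{oy}]$ over $x\in A$ and $y\in A'$. By (3),
$$\mathbb EZ=e^{-2(H+2)\ell}\Big(\varphi_2-e^{-(H+1-j)\tau}(V_{11}-\Gamma_{11})\Big).$$
The value for sisters exceeds all the others by at least $ce^{-2H\ell}e^{-(H-i)\tau}$. By (8) and conditional independence of the two halves,
$$\mathbb EZ^2\le\big(e^{-2H\ell}+4\cdot2^{-i}/k\big)^2.$$
So $\mathbb EZ$ can be estimated within a third of the gap, with probability $1-n^{-4}$, provided
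$$k\ge e^{2H\ell}2^{-i}\qquad\text{and}\qquad m\ge CHe^{2(H-i)\tau}.\tag{10}$$

**The algorithm.** Put
$$i_0=\lceil\vartheta H\rceil,\qquad k=2\big\lceil e^{2H\ell}2^{-i_0}\big\rceil,\qquad m=\big\lceil C'He^{2(H-i_0)\tau}\big\rceil .$$
Since $2(\ell+\tau)(1-\vartheta)=b\vartheta$,
$$mk\asymp C'H\exp\big(2(\ell+\tau)(H-i_0)+bi_0\big)\asymp C'He^{2b\vartheta H}=O(n^{\vartheta\beta}\log n).$$
For a large enough constant $C'$, condition (9) holds for all $i<i_0$ and condition (10) holds for all $i\ge i_0$.

At level $i$, pair each clade with the one that maximizes the estimate of $\mathbb EX$ if $i<i_0$, or of $\mathbb EZ$ if $i\ge i_0$. There are fewer than $n^2$ pairs of true clades of equal level. With probability at least $1-1/n$, the estimates are accurate for all of these pairs. On that event, induction on $i$ shows that every level is reconstructed correctly. ∎

### D.2 Proof of Theorem 3(a)

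Let $\lambda=e^{-\ell}\le\frac12$. We first use the standard second-moment recursion for information flow on a tree.

Let $\xi$ be the leaf pattern of a level-$i$ subtree at one site. For a state $a$ at its top, put
$$\alpha_a=\frac{\mathbb P[\xi\mid a]}{\mathbb P[\xi]}-1\in[-1,3].$$
Norms and inner products below are averages over the four states. We have $\mathbb E\alpha_a=0$, $\langle\alpha,1\rangle=0$ and $\|\alpha\|^2\le3$. Let $\omega_i=\mathbb E\|\alpha\|^2$. By symmetry, $\omega_i=\mathbb E\alpha_a^2$ for each $a$.

Consider a subtree of level $i+1$. Let $\alpha,\alpha'$ belong to its two children, and take expectations under the product of their marginal laws. Relative to this product, the density of the pattern given $a$ is
$$1+w_a=(1+\lambda\alpha_a)(1+\lambda\alpha'_a).$$
The unconditional density is $N=1+\lambda^2\langle\alpha,\alpha'\rangle$. It is at least $1-\lambda^2$, because $\langle1+\alpha,1+\alpha'\rangle\ge0$. Hence
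$$\omega_{i+1}=\mathbb E\frac{\|1+w-N\|^2}{N}\le\mathbb E\frac{\|w\|^2}{N},\qquad \mathbb E\|w\|^2=2\lambda^2\omega_i+\lambda^4\omega_i^2 .$$
As $\omega_i\le3$, this first gives
$$\omega_{i+1}\le\frac{2\lambda^2+3\lambda^4}{1-\lambda^2}\,\omega_i\le\frac{11}{12}\,\omega_i .$$

Next, $1/N\le1+C\|\alpha\|\|\alpha'\|$ and $\|w\|^2\le C(\|\alpha\|^2+\|\alpha'\|^2)$. Also $\mathbb E\|\alpha\|^3\,\mathbb E\|\alpha'\|\le\sqrt3\,\omega_i^{3/2}$. Therefore
$$\omega_{i+1}\le2\lambda^2\omega_i\big(1+C\sqrt{\omega_i}\big).$$
The first bound shows that $\sum_i\sqrt{\omega_i}<\infty$. It follows that $\omega_i\le C(2\lambda^2)^i=Ce^{-bi}$.

Now fix the four clades of level $H-2$, and compare two trees that pair them differently. Let $\pi$ be the density, with respect to the uniform law, of the states at $o$ and at the tops of the four clades. In either tree, $c\le\pi\le C$. Relative to the product of the five marginal laws, one site has density
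$$4^{-4}\sum_{a_1,\dots,a_4}\pi(\xi_o,a_1,\dots,a_4)\prod_{j=1}^4\big(1+\alpha^{(j)}_{a_j}\big)\ \ge\ c .$$

The joint law of the state at $o$ and the state at the top of any one clade is the same in both trees. So when the product is expanded, the terms with at most one factor $\alpha$ cancel in the difference of the two densities. Each remaining term has second moment at most $C\omega_{H-2}^2$ under the product law.

The $\chi^2$ divergence per site is thus $O(e^{-2bH})=O(n^{-\beta})$. Applying (4) to the sites completes the proof. ∎
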